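\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Security Preserving Black-Box Amplification of\\ One-Way Permutations Is Inherently Sequential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a fully black-box reduction that turns every $n$-bit permutation that is hard to invert on a $\delta$ fraction of its inputs into a function on $m\geq n$ bits that is hard to invert on all but an $\varepsilon$ fraction. We prove that if the new function calls the permutation in $d$ adaptive rounds, then $md=\Omega((n/\delta)\log(1/\varepsilon))$. This holds when $\delta$ and $\varepsilon$ are below absolute constants, the query counts and $1/\delta$, $1/\varepsilon$ are polynomial in $n$, and $m=o(n^{3/2}/\sqrt{\log n})$. Expander walks attain the bound. In particular, linear input length requires $\Theta(\log(1/\varepsilon)/\delta)$ rounds, whatever processing is applied to the answers. For reductions that must work for all functions rather than only permutations, we show that adaptivity does not help. With polynomially many calls, $m=\Omega(\min\{(n/\delta)\log(1/\varepsilon),\,n^2/\log n\})$, even if the security reduction makes $2^{cn}$ queries and $\delta,\varepsilon$ are as small as $2^{-cn}$, for a small constant $c>0$. The second term of the minimum can be dropped if the number of calls is $o(n/(\delta\log n))$.
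\end{abstract}

\section{Introduction}

Let $f$ be a function on $\{0,1\}^n$ that no efficient algorithm inverts with probability $1-\delta$. Hardness amplification builds from $f$ a function $g^f$ on $\{0,1\}^m$ that no efficient algorithm inverts with probability $\varepsilon$. The security of $g^f$ is inherited from inputs of length $n$, so one wants $m=O(n)$. A reduction with this property is called security preserving.

There are two classical constructions. Yao's direct product \cite{yao,goldreich} evaluates $f$ at $t=\Theta(\log(1/\varepsilon)/\delta)$ independent points. It works for every $f$ and its calls can be made in parallel, but $m=nt$. Goldreich, Impagliazzo, Levin, Venkatesan and Zuckerman \cite{gilvz} alternate applications of $f$ with steps in an expander graph. Their input is short, but each call must wait for the previous one, and $f$ must be a permutation or a regular function. Later constructions with short input \cite{di,hhr} share both features.

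Compton \cite{compton} derived the security of the two classical constructions from a single conditional expectation bound. It asks only that the $t$ values of $f$ be $\beta$-independent, a hitting property that he proves for walks in expander-permutation hybrids. The vertices of an ordinary expander walk have the same property, and they can all be computed before $f$ is called. Thus the probabilistic part of the argument gives no reason for the calls to be sequential. This raises the question of whether some construction has both the short input of the walk and the parallelism of the product.

We show that no fully black-box construction does. Suppose $g$ calls $f$ in $d$ rounds. Our main result, Theorem~\ref{rounds}, says that
\begin{equation}
\label{tradeoff}
 m\,d=\Omega\Bigl(\frac n\delta\log\frac1\varepsilon\Bigr),
\end{equation}
even if $f$ is promised to be a permutation. Here and below $m\geq n$, and $\delta$ and $\varepsilon$ are at most small constants. When $1/\delta$, $1/\varepsilon$ and the query counts of $g$ and of the security reduction are polynomial, the theorem covers all $m=o(n^{3/2}/\sqrt{\log n})$. When $m=O(n)$, these four quantities may be as large as $2^{o(n)}$. Nothing is assumed about how $g$ chooses its queries or computes its output. Proposition~\ref{upper} shows that (\ref{tradeoff}) is tight. So the product and the walk are the two ends of one tradeoff between length and depth.

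Our second result, Theorem~\ref{length}, concerns the other restriction in \cite{gilvz}. If the reduction must work for all functions, then, regardless of $d$,
\begin{equation}
\label{lengthbound}
 m=\Omega\Bigl(\min\Bigl\{\frac n\delta\log\frac1\varepsilon,\ \frac{n^2}{\log n}\Bigr\}\Bigr).
\end{equation}
Here $g$ makes polynomially many calls, while $1/\delta$, $1/\varepsilon$ and the number of queries of the security reduction may be as large as $2^{cn}$ for a small constant $c$. If $g$ makes $o(n/(\delta\log n))$ calls, the second term disappears, and Yao's input length is optimal for every inverse polynomial $\delta$. For constant $\delta$ and exponentially small $\varepsilon$, the bound is $\Omega(n^2/\log n)$, against Yao's $O(n^2)$.

Lin, Trevisan and Wee \cite{ltw} proved that a fully black-box construction needs $q=\Omega(\log(1/\varepsilon)/\delta)$ calls and input length $n+\Omega(\log(1/\varepsilon))-O(\log q)$. For $m=O(n)$, (\ref{tradeoff}) turns their bound on calls into a bound on rounds. Lu \cite{lu} gave lower bounds for nonadaptive constructions computed by constant-depth circuits. The closest work is that of Brzuska, Couteau, Karanko and Rohrbach \cite{bckr}. They prove $m=\Omega(1/\delta)$ for nonadaptive constructions whose post-processing does not compress the answers much, leaving open both compressing post-processing and adaptivity. Our bounds allow both, and for $d=1$ they are larger by a factor $n\log(1/\varepsilon)$ within their range. Because that range is limited, they do not subsume the result of \cite{bckr} for very small $\delta$.

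The proofs follow Simon's plan \cite{simon} of supplying an oracle that breaks $g^f$ but does not help to invert $f$. We declare $\Theta(\delta)$ of the values of $f$ to be protected. A reduction that holds a challenge $y$ does not know its preimage. Informally, it can therefore embed $y$ in an output $z$ only if $z$ is consistent with very many locations for that preimage. Our inverter succeeds on a constant fraction of the runs in which no set of protected values is loose in this sense.

Two difficulties arise. First, the inverter's decision to refuse depends on $f$, and might itself reveal a preimage. We handle this with weights that hardly change when a value is given a random preimage. Second, we must show that few values belong to loose sets. In a direct product all $t=m/n$ values do, and in a walk one per round does. We prove that in any construction in our range, with probability at least $1/2$, there are $O(m/n)$ per round.

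Section~\ref{weights} constructs the weights. Section~\ref{defs} defines amplifiers and loose sets, and Section~\ref{inverter} builds the inverter. Section~\ref{permutations} proves (\ref{tradeoff}), and Section~\ref{matching} gives the matching construction. Section~\ref{arbitrary} proves (\ref{lengthbound}). Section~\ref{conclusion} describes what remains open.

\section{Stable Weights}
\label{weights}

This section is purely combinatorial. Its notion of stability is an average-case relative of sensitivity in differential privacy \cite{dmns}.

Let $X$ and $Y$ be finite sets and $\ell\geq1$ an integer. A \emph{pattern} is a set $P\subseteq X\times Y$ of at most $\ell$ pairs with distinct second coordinates. We write $\ran(P)$ for the set of these coordinates. Let $\cP$ be a finite family of patterns, with repetitions allowed. The letter $E$ ranges over partial functions from $X$ to $Y$, regarded as sets of pairs. For $B\subseteq Y$ put
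$$
 \cP(B,E)=\{P\in\cP : B\subseteq\ran(P),\text{ and every }(x,y)\in P\text{ with }y\notin B\text{ lies in }E\}.
$$
These are the patterns that use all of $B$ and fit $E$ once the elements of $B$ may have any preimages.

\begin{lemma}
\label{stable}
Let $k\geq1$ be an integer and $\Lambda,L\geq1$. Suppose $|\cP(B,E)|\leq\Lambda^kL$ for all $E$ and all $B$ of size $k$. Then there are weights $w(P,E)\in[0,1]$, equal to $0$ unless $P\subseteq E$, with the following properties.
\begin{itemize}
\item[(i)] If $P\subseteq E$ and $|\cP(B,E)|\leq\Lambda^{|B|}L$ for every $B\subseteq\ran(P)$, then $w(P,E)\geq1/2$.
\item[(ii)] For every $E$ and every $y\in Y$,
$$
 \sum_{x\notin\dom(E)}\ \sum_{P\in\cP}\bigl|w(P,E\cup\{(x,y)\})-w(P,E)\bigr|\leq(4\ell^2k)^k\Lambda L.
$$
\end{itemize}
\end{lemma}

\begin{proof}
Put $\rho=1/(2\ell k)$. Given $E$, let $\tilde E$ be obtained by deleting each pair independently with probability $\rho$. We define weights $w_B$ for $|B|\leq k$ by downward induction on $|B|$, and then take $w=w_\emptyset$.

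If $|B|=k$, let $w_B(P,E)$ be the indicator of $P\in\cP(B,E)$. If $|B|<k$, let
$$
 v_B(P,E)=\min\bigl(\{1\}\cup\{w_{B\cup\{y'\}}(P,E):y'\in\ran(P)\setminus B\}\bigr)
$$
for $P\in\cP(B,E)$, and $v_B(P,E)=0$ otherwise. Then set
$$
 K_B(E)=\max\Bigl(1,\frac{\sum_Pv_B(P,E)}{\Lambda^{|B|}L}\Bigr),\qquad
 u_B(P,E)=\frac{v_B(P,E)}{K_B(E)},\qquad
 w_B(P,E)=\expec\,u_B(P,\tilde E).
$$
Thus $w_B(P,E)$ lies in $[0,1]$ and is positive exactly when $P\in\cP(B,E)$.

For (i), let $B\subseteq\ran(P)$. Since $\cP(B,\cdot)$ is monotone, the hypothesis gives $K_B(E')=1$ for every $E'\subseteq E$ when $|B|<k$. Downward induction now shows that $w_B(P,E')\geq(1-\rho)^{\ell(k-|B|)}$ whenever $E'\subseteq E$ and $P\in\cP(B,E')$. Hence $w(P,E)\geq(1-\rho)^{\ell k}\geq1/2$.

For (ii), fix $y$ and write $E_x=E\cup\{(x,y)\}$. All sums over $x$ range over $x\notin\dom(E)$. Three facts follow directly from the definitions, the first by downward induction.
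\begin{itemize}
\item[(a)] If $y\in B$, then $w_B(P,E_x)=w_B(P,E)$.
\item[(b)] $\sum_Pw_B(P,E)\leq\Lambda^{|B|}L$.
\item[(c)] $w_B(P,E_x)\geq\rho\,w_B(P,E)$. For $|B|<k$ this holds because the new pair is deleted with probability $\rho$.
\end{itemize}
Define $a_k=0$ and $a_j=(2\ell a_{j+1}+\Lambda)/\rho$. We claim that for all $E$,
\begin{equation}
\label{pointwise}
 \sum_x|w_B(P,E_x)-w_B(P,E)|\leq a_{|B|}\,w_B(P,E)\qquad\text{if }P\in\cP(B,E).
\end{equation}
This is clear if $|B|=k$ or $y\in B$. Let $|B|=j<k$ and $y\notin B$, and assume the claim for larger sets. The relative change of a minimum is at most the sum of the relative changes of its terms. So for $P\in\cP(B,E)$,
\begin{equation}
\label{vchange}
 \sum_x|v_B(P,E_x)-v_B(P,E)|\leq\ell a_{j+1}v_B(P,E).
\end{equation}
A pattern in $\cP(B,E_x)\setminus\cP(B,E)$ contains $(x,y)$, so it arises for just one $x$. By (a) it satisfies
\begin{equation}
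\label{newpatterns}
 v_B(P,E_x)\leq w_{B\cup\{y\}}(P,E_x)=w_{B\cup\{y\}}(P,E).
\end{equation}
By (b), these new patterns have total weight at most $\Lambda^{j+1}L$, summed over all $x$. Therefore
\begin{equation}
\label{kchange}
 \sum_x|K_B(E_x)-K_B(E)|\leq(\ell a_{j+1}+\Lambda)K_B(E).
\end{equation}
By (c), $K_B(E_x)\geq\rho K_B(E)$. For positive numbers with $K'\geq\rho K$ we have
$$
 \Bigl|\frac{v'}{K'}-\frac vK\Bigr|\leq\frac1\rho\cdot\frac vK\Bigl(\frac{|v'-v|}{v}+\frac{|K'-K|}{K}\Bigr).
$$
So (\ref{vchange}) and (\ref{kchange}) give (\ref{pointwise}) with $u_B$ in place of $w_B$. Next,
$$
 w_B(P,E_x)-w_B(P,E)=(1-\rho)\,\expec\bigl[u_B(P,\tilde E\cup\{(x,y)\})-u_B(P,\tilde E)\bigr].
$$
If $P\in\cP(B,E)\setminus\cP(B,\tilde E)$, both terms in brackets vanish, since $P$ needs a deleted pair of $E$. Otherwise the bound for $u_B$ applies at $\tilde E$. Averaging proves (\ref{pointwise}).

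Take $B=\emptyset$. By (\ref{pointwise}) and (b), patterns contained in $E$ contribute at most $a_0L$ to the sum in (ii). Any other pattern contributes for at most one $x$, and by (\ref{newpatterns}) it contributes at most $\expec\,w_{\{y\}}(P,\tilde E)$. These terms total at most $\Lambda L$. Finally, $a_j+\Lambda\leq(2\ell/\rho)(a_{j+1}+\Lambda)$, so $a_0+\Lambda\leq(4\ell^2k)^k\Lambda$.
\end{proof}

\section{Amplifiers and Transcripts}
\label{defs}

Put $V=\{0,1\}^n$ and $N=2^n$. Logarithms are to base 2. The next definition is the usual notion of a fully black-box reduction \cite{rtv,ltw}, stated for a single input length.

\begin{definition}
A \emph{$(\delta,\varepsilon)$-amplifier} for a class $\mathcal C$ of functions from $V$ to $V$ is a pair $(g,R)$. Here $g$ is a deterministic oracle algorithm whose input is a \emph{seed} $s\in\{0,1\}^m$, and $R$ is a randomized oracle algorithm. For every $f\in\mathcal C$ and every function $\cA$ we require that
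$$
 \prob_s\{g^f(\cA(g^f(s)))=g^f(s)\}\geq\varepsilon
 \quad\text{implies}\quad
 \prob_{x,R}\{f(R^{f,\cA}(f(x)))=f(x)\}\geq1-\delta.
$$
\end{definition}

Throughout, $g$ makes at most $q$ queries in at most $d$ \emph{rounds}. This means that the queries of a round depend only on the seed and on the answers in earlier rounds. The algorithm $R$ makes at most $T$ queries to its two oracles, with any adaptivity. Running times are unrestricted. We assume $m\geq n$ and $q\geq2$, and write
$$
 r=\lceil m/n\rceil,\qquad Q=\max(m,q,T,1/\delta,1/\varepsilon).
$$
In the lower bounds, $c>0$ is a sufficiently small absolute constant, and we always assume
\begin{equation}
\label{standing}
 \delta\leq1/16,\qquad\varepsilon\leq c,\qquad Q\leq N^c.
\end{equation}
In particular $Q$ and $N$ are large. By truncating and padding, we may suppose that $g$ makes exactly $q$ distinct queries, whatever answers it receives.

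A \emph{transcript} is a seed together with a sequence of $q$ answers in $V$. It determines the queries and the output. The \emph{run} of $g^f$ on $s$ is the transcript with seed $s$ whose answers agree with $f$. For $B\subseteq V$, let $C_f(z,B)$ be the number of transcripts with output $z$ in which each element of $B$ is the answer to exactly one query, and all the other queries are answered according to $f$. Thus $C_f(z,\emptyset)$ is the number of preimages of $z$ under $g^f$. Such a transcript is determined by its seed and the positions of the elements of $B$, so
\begin{equation}
\label{total}
 \sum_zC_f(z,B)\leq2^mq^{|B|}.
\end{equation}

A value of $f$ is \emph{solitary} if it has exactly one preimage. A random function $f$ is \emph{admissible} if it always has at least $N/2$ solitary values, and $f\circ\psi$ has the same distribution as $f$ for every permutation $\psi$ of $V$. Given $f$, we declare each solitary value \emph{protected} independently with probability $8\delta$.

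\begin{definition}
Fix parameters $\Lambda$ and $\ell$, and let $z=g^f(s)$. A nonempty set $B$ of answers in the run on $s$ is \emph{loose} if
$$
 C_f(z,B)>\Lambda^{|B|}C_f(z,\emptyset).
$$
The seed $s$ is \emph{safe} if its run has at most $\ell$ protected answers and no loose set consists entirely of protected answers.
\end{definition}

\section{An Inverter That Hides Protected Preimages}
\label{inverter}

Both lower bounds rest on the following proposition. As in \cite{il}, the inverter tries every order of magnitude for the number of preimages.

\begin{proposition}
\label{safe}
Let $(g,R)$ be a $(\delta,\varepsilon)$-amplifier for $\mathcal C$ satisfying (\ref{standing}), and let $f$ be an admissible random member of $\mathcal C$. Let $1\leq\ell\leq q$ and $k=\min(2r,\ell+1)$, and suppose
\begin{equation}
\label{lambdarange}
 q\sqrt N\leq\Lambda\leq\frac{N}{Q^5q^{6k}}.
\end{equation}
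Then a uniform seed is safe with probability at most $20\varepsilon$. The probability is over $f$, the protected values and the seed.
\end{proposition}

\begin{proof}
Independently of protection, declare each solitary value \emph{masked} with probability $1/(2q)$. Let $Y$ be the set of protected values and $X$ the set of points whose values are protected or masked. Let $E$ be the restriction of $f$ to the points whose values are protected and not masked.

For each $z$, consider the transcripts with output $z$ in which all queries outside $X$ are answered according to $f$, at most $\ell$ queries lie in $X$, and the latter have distinct answers in $Y$. The query-answer pairs with query in $X$ form a pattern. Let $\cP_z$ be the family of these patterns, one for each such transcript. It does not depend on the restriction of $f$ to $X$.

Lemma~\ref{stable} applies to $\cP_z$ for every $L\geq1$. Indeed, let $|B|=k$ and let $E'$ be any partial function. If $k=\ell+1$, then $\cP_z(B,E')$ is empty. If $k=2r$, the argument for (\ref{total}) gives $|\cP_z(B,E')|\leq2^mq^k\leq(q\sqrt N)^k\leq\Lambda^k$. Call the resulting weights $w_{z,L}$, and note that $4\ell^2k\leq8q^3\leq q^6$.

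For each $z$, each $L\in\{1,2,4,\ldots,2^m\}$ and each transcript, choose an independent uniform number in $[0,1]$. A transcript with pattern $P\in\cP_z$ is \emph{selected} if, for some $L$, its number is less than $w_{z,L}(P,E)/L$. Let $\cA(z)$ be the seed of the first selected transcript in a fixed order, or a default seed if there is none. A selected transcript has $P\subseteq E$, so it is a run of $g^f$ with output $z$.

\emph{The inverter succeeds on safe seeds.}
Suppose $z$ has $Z\geq1$ preimages, of which $G$ are safe and have no masked answer. Take $L$ with $Z\leq L<2Z$. Since $|\cP_z(B,E)|\leq C_f(z,B)$, Lemma~\ref{stable}(i) gives each of these $G$ runs weight at least $1/2$. So some transcript is selected with probability at least $1-e^{-G/(4Z)}\geq G/(5Z)$. A run has no masked answer with probability at least $1/2$, independently of protection. Hence the expected success probability of $\cA$ is at least
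\begin{equation}
\label{success}
 \prob\{s\text{ is safe}\}/10.
\end{equation}

\emph{The inverter hides a protected preimage.}
Let $\mathcal G$ be the event that at least $2\delta N$ values are protected and at least $N/(8q)$ are masked. By the Chernoff bound, $\mathcal G$ fails with probability at most $e^{-\delta N/2}+e^{-N/(32q)}\leq\varepsilon/2$.

Let $y=f(x)$ be the challenge, and suppose that $y$ is protected and $\mathcal G$ holds. Let $H$ consist of $x$ and the preimages of the masked values. Condition on the sets of protected and masked values, on $y$, on $H$, and on $f$ outside $H$. By admissibility, $f$ restricted to $H$ is a uniform bijection onto a known set. The conditioning determines all the families $\cP_z$, as well as $E_0=E\setminus\{(x,y)\}$. Let $\cA_0$ be the inverter defined from $E_0$ with the same random numbers as $\cA$.

Run $R^{f,\cA_0}(y)$, counting its output as one more query to $f$. We may assume that it repeats no query. Until $x$ has been queried, $x$ is uniform on the unqueried part of $H$, given the view of $R$. So each point has conditional probability at most $2/|H|\leq16q/N$ of being $x$. This bounds the probability that the next query to $f$ is $x$. If the next query is a string $z$ sent to the inverter, then the random numbers for $z$ are independent of $x$ and of the view. By Lemma~\ref{stable}(ii), summed over the $m+1$ values of $L$, the conditional probability that $\cA(z)\neq\cA_0(z)$ is at most $(16q/N)(m+1)q^{6k}\Lambda$.

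If neither event ever occurs, then $R^{f,\cA}(y)$ has the same execution and fails. So it succeeds with probability at most
$$
 \gamma=(T+1)(m+1)\frac{16q}{N}\,q^{6k}\Lambda\leq\frac{64}{Q^2}\leq\frac{\varepsilon}{16}.
$$

Now fix all random choices except the challenge and the coins of $R$. Let $\lambda$ be the probability that the challenge is protected and $R^{f,\cA}$ inverts it. We have shown that $\expec(\lambda\cdot1_{\mathcal G})\leq8\delta\gamma$. By Markov's inequality, with probability at least $1-\varepsilon$ the event $\mathcal G$ holds and $\lambda<\delta$. In that case $R^{f,\cA}$ fails with probability more than $\delta$, so $\cA$ must succeed with probability less than $\varepsilon$. The expected success probability of $\cA$ is therefore at most $2\varepsilon$. Comparison with (\ref{success}) finishes the proof.
\end{proof}

\section{A Round Lower Bound for Permutations}
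\label{permutations}

In this section $f$ is a uniform permutation of $V$, which is admissible. Besides (\ref{standing}) we assume
\begin{equation}
\label{roundhyp}
 r\log Q+r^2\log q\leq cn.
\end{equation}
We use the parameters
$$
 \ell=q,\qquad\Lambda=\frac{N}{Q^5q^{12r}},\qquad h=2r,\qquad\sigma=\frac1{8hq},\qquad\eta=\frac12\Bigl(\frac{\Lambda\sigma}{N}\Bigr)^h.
$$
By (\ref{roundhyp}), condition (\ref{lambdarange}) holds and $1/\eta=N^{O(c)}$.

In a \emph{noisy run}, the seed is uniform and each query is \emph{flagged} independently with probability $\sigma$. A flagged query receives a uniform answer from $V$, and the others are answered by $f$. Given $f$ and $s$, put $z=g^f(s)$ and $\mu=C_f(z,\emptyset)/2^m$. An answer $y$ in the run on $s$ is \emph{exposed} if the following event has probability at least $\eta\mu$: a noisy run has output $z$, exactly one of its queries has answer $y$, and that query is flagged. We call such noisy runs the \emph{witnesses} for $y$.

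\begin{lemma}
\label{looseexposed}
Every element of a loose set is exposed.
\end{lemma}

\begin{proof}
Let $B$ be loose. If $|B|\geq h$, then (\ref{total}) and (\ref{lambdarange}) would give $C_f(z,B)\leq\Lambda^{|B|}$. So $|B|<h$. Take a transcript counted by $C_f(z,B)$ and flag exactly the queries with answers in $B$. The result is a witness for every $y\in B$, and has probability at least $2^{-m}(\sigma/N)^{|B|}/2$. These probabilities sum to at least $(\Lambda\sigma/N)^{|B|}\mu/2\geq\eta\mu$.
\end{proof}

The next lemma is the only place where rounds are used. The idea is that exposed answers in one round force their queries to be nearly independent, while all of those queries are computed from $m$ bits. The difficulty is that a witness for one answer may retain any subset of the other queries. We sort the queries by how often they are retained. This is a pointwise version of uncrossing for submodular functions \cite{lovasz}, and inequality (\ref{ineqC}) below is the pointwise form of the chain rule step in Shearer's lemma \cite{shearer}.

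\begin{lemma}
\label{perround}
With probability at least $1/2$ over $f$ and $s$, every round of the run on $s$ has fewer than $h$ exposed answers.
\end{lemma}

\begin{proof}
Suppose not. Then $h\leq q$. Whenever some round has $h$ exposed answers, choose $h$ of them in one round by a fixed rule. Call them $y_1,\ldots,y_h$, and call their queries $x_1,\ldots,x_h$, in the order in which they occur.

\emph{Step 1: fixing most of $f$.}
Let $S\subseteq V$ contain each point independently with probability $\sigma$. Let $\cE$ be the event that $x_1,\ldots,x_h$ are defined and
\begin{itemize}
\item the queries of the run that lie in $S$ are exactly $x_1,\ldots,x_h$;
\item for each $i$, the witnesses for $y_i$ with no query in $S\setminus\{x_1,\ldots,x_h\}$ have total probability at least $\eta\mu/2$;
\item $|S|\geq\sigma N/2$.
\end{itemize}
Condition on $f$, on $s$, and on the event $x_1,\ldots,x_h\in S$, which has probability $\sigma^h$. The first requirement then fails with probability at most $\sigma q$. The second fails with probability at most $2h\sigma q$, by Markov's inequality, and the third with probability at most $1/8$. These add up to at most $1/2$, so $\prob(\cE)\geq\sigma^h/4$.

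Fix $S$ and the restriction of $f$ to $V\setminus S$ so that the conditional probability of $\cE$ is still at least $\sigma^h/4$. From now on $\prob$ refers to this conditional space. In it, $s$ is uniform and $f$ restricted to $S$ is an independent uniform bijection onto the remaining values. Any $j\leq h$ prescribed values of $f$ on $S$ have probability at most $(4/(\sigma N))^j$. On $\cE$ define the \emph{observation}
$$
 o=(z,x_1,y_1,\ldots,x_h,y_h).
$$

\emph{Step 2: a reference distribution.}
Perform a noisy run in which the unflagged queries in $S$ also receive uniform answers from $V$. This uses only the fixed part of $f$. Choose $h$ query positions independently and uniformly, and record the output and the query and answer at each chosen position. Let $\pi$ be the distribution of this record.

A transcript that can occur on $\cE$ has exactly $h$ queries in $S$, and it determines $o$. Its probability is at most $2^{-m}(4/(\sigma N))^h$. The reference experiment produces the same transcript, with no flags and with the $h$ positions chosen correctly, with probability at least $2^{-m}(qN)^{-h}/2$. Hence for every value $o'$,
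\begin{equation}
\label{dominate}
 \prob(\cE\text{ and }o=o')\leq\Delta\,\pi(o'),\qquad\text{where }\Delta=2(4q/\sigma)^h.
\end{equation}

We name the last $2h$ coordinates of a record $\mathsf x_1,\mathsf y_1,\ldots,\mathsf x_h,\mathsf y_h$. For a set $U$ of these coordinates, let $\pi_U=\pi_U(o)$ be the probability that a reference record agrees with $o$ in its output and in every coordinate of $U$. For $J\subseteq[h]=\{1,\ldots,h\}$, put $U(J)=\{\mathsf x_l,\mathsf y_l:l\in J\}$.

An ordering of $[h]$ induces an ordering of the coordinates, in which $\mathsf x_l$ is immediately followed by $\mathsf y_l$. Given such an ordering, let $p_\kappa=p_\kappa(o)$ be the conditional probability that a reference record agrees with $o$ in coordinate $\kappa$, given that it agrees in its output and in all earlier coordinates. By (\ref{dominate}), all of these numbers are positive on $\cE$.

\emph{Step 3: four inequalities.}
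Put $\Theta=N^{1/10}$. We claim that for some outcome in $\cE$ there are sets $J_i\subseteq[h]\setminus\{i\}$ such that, for every ordering,
\begin{align}
 \pi_{U(J_i)\cup\{\mathsf y_i\}}&\geq\mu N^{-|J_i|}/\Theta&&\text{for all }i,\label{ineqA}\\
 \pi_{U(J)}&\leq\Theta\mu N^{-|J|}&&\text{for all }J,\label{ineqB}\\
 \pi_U&\leq\Theta\,\pi_\emptyset\prod_{\kappa\in U}p_\kappa&&\text{for all }U,\label{ineqC}\\
 \prod_{l}p_{\mathsf x_l}&\geq2^{-m}/\Theta.\label{ineqD}
\end{align}

Inequality (\ref{ineqA}) can be satisfied everywhere on $\cE$. Classify the witnesses for $y_i$ that avoid $S\setminus\{x_1,\ldots,x_h\}$ by the set of $l$ for which $x_l$ is an unflagged query. This set does not contain $i$. Some class, with set $J_i$, has probability at least $\eta\mu/2^{h+1}$. In the reference experiment the probability of each of its members is multiplied by $N^{-|J_i|}$. The positions numbered by $J_i\cup\{i\}$ are then chosen correctly with probability at least $q^{-h}$. It remains to note that $2^{h+1}q^h/\eta\leq\Theta$.

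For (\ref{ineqB}), fix $J$. Fix also values for $z$ and for the pairs $(x_l,y_l)$, $l\in J$, with the $x_l$ distinct points of $S$. These determine $\pi_{U(J)}$. The permutation $f$ contains the pairs with probability at most $(4/(\sigma N))^{|J|}$. Given $f$, the output is $z$ with probability $\mu$, and if (\ref{ineqB}) fails then $\mu<N^{|J|}\pi_{U(J)}/\Theta$. Summing over the fixed values, the probability that $\cE$ holds and (\ref{ineqB}) fails for $J$ is at most $(4/\sigma)^h/\Theta$.

For (\ref{ineqC}), fix an ordering and a set $U$, and let $\phi=\pi_U/(\pi_\emptyset\prod_{\kappa\in U}p_\kappa)$. Then $\pi(o)\phi(o)=\pi_U\prod_{\kappa\notin U}p_\kappa$. Expand $\pi_U$ by the chain rule. The expression becomes $\pi_\emptyset$ times one conditional probability for each coordinate, given the output and some earlier coordinates. Summing from the last coordinate to the first shows that $\phi$ has expectation at most 1 under $\pi$. So (\ref{ineqC}) fails on a set of $\pi$-measure at most $1/\Theta$.

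For (\ref{ineqD}) we use the fact that $x_1,\ldots,x_h$ lie in one round. On $\cE$ no earlier round has a query in $S$. So $(x_1,\ldots,x_h)$ is determined by $s$ and the fixed part of $f$, and it lies in a fixed set of at most $2^m$ tuples. For each tuple, the sum of $\pi_\emptyset\prod_lp_{\mathsf y_l}$ over $z,y_1,\ldots,y_h$ is at most 1. Hence, for a given ordering, the records that have one of these tuples and violate (\ref{ineqD}) have $\pi$-measure at most $1/\Theta$.

By (\ref{dominate}), the probability that $\cE$ holds and one of the inequalities fails is at most
$$
 \frac{2^h(4/\sigma)^h+\Delta\,h!\,(4^h+1)}{\Theta}=\frac{q^{O(h)}}{\Theta}.
$$
By (\ref{roundhyp}) this is less than $\sigma^h/4$, which proves the claim.

\emph{Step 4: uncrossing.}
Take such an outcome. Let $e_l$ be the number of $i$ with $l\in J_i$, so that $0\leq e_l\leq h-1$. Put $e=\sum_le_l=\sum_i|J_i|$, and order $[h]$ by nonincreasing $e_l$. Multiplying (\ref{ineqA}) over all $i$ and applying (\ref{ineqC}) to each factor gives
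\begin{equation}
\label{lowerprod}
 \mu^hN^{-e}\Theta^{-2h}\leq\pi_\emptyset^h\prod_lp_{\mathsf x_l}^{\,e_l}\,p_{\mathsf y_l}^{\,e_l+1}.
\end{equation}
For $0\leq t<h$, the set $J=\{l:e_l\geq t\}$ is an initial segment of the ordering, so $\pi_{U(J)}=\pi_\emptyset\prod_{l\in J}p_{\mathsf x_l}p_{\mathsf y_l}$. Each $l$ belongs to $e_l+1$ of these $h$ sets. Multiplying (\ref{ineqB}) over them gives
\begin{equation}
\label{upperprod}
 \pi_\emptyset^h\prod_lp_{\mathsf x_l}^{\,e_l+1}\,p_{\mathsf y_l}^{\,e_l+1}\leq\mu^hN^{-e-h}\Theta^h.
\end{equation}
Dividing (\ref{upperprod}) by (\ref{lowerprod}), we obtain $\prod_lp_{\mathsf x_l}\leq(\Theta^3/N)^h=N^{-1.4r}$. But (\ref{ineqD}) says that this product is at least $N^{-r-0.1}$. Since $r\geq1$, this is a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{rounds}
There is an absolute constant $c>0$ such that every $(\delta,\varepsilon)$-amplifier for the permutations of $\{0,1\}^n$ with $\delta\leq1/16$, $\varepsilon\leq c$ and $r\log Q+r^2\log q\leq cn$ satisfies
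$$
 m\,d\geq c\,\frac n\delta\log\frac1\varepsilon.
$$
\end{theorem}

\begin{proof}
By Lemma~\ref{perround}, with probability at least $1/2$ the run has at most $2rd$ exposed answers. Exposure depends only on $f$ and $s$. If no exposed answer is protected, then $s$ is safe by Lemma~\ref{looseexposed}. Proposition~\ref{safe} therefore gives
$$
 20\varepsilon\geq\tfrac12(1-8\delta)^{2rd}\geq\tfrac12e^{-32\delta rd}.
$$
Thus $rd\geq\ln(1/(40\varepsilon))/(32\delta)$. The theorem follows because $r\leq2m/n$.
\end{proof}

\section{A Matching Construction}
\label{matching}

The bound is attained by running several of the walks of \cite{gilvz} side by side. Only the choice of parameters needs attention.

\begin{proposition}
\label{upper}
Fix an integer $a\geq1$. For large $n$, $n^{-a}\leq\delta\leq1/2$, $2^{-n}\leq\varepsilon\leq1/2$ and every $d\geq1$, there is a $(\delta,\varepsilon)$-amplifier for permutations with at most $d$ rounds, $q=n^{O(1)}$, $T=(n/\varepsilon)^{O(1)}$ and
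$$
 m=O\Bigl(n+\frac{n}{\delta d}\log\frac1\varepsilon\Bigr).
$$
The implied constants depend only on $a$.
\end{proposition}

\begin{proof}
Use expanders of constant degree with a constant spectral gap $\beta$. From a permutation $F$ on $n'$ bits, the $t$-step walk construction gives a permutation on $n'+O(t)$ bits that calls $F$ in $t$ rounds. Let $F_{k,t}$ be the direct product of $k$ copies of it.

The $kt$ values of $F$ in a random evaluation of $F_{k,t}$ are uniform and $\beta$-independent. That is, they lie in given sets of densities $1-\nu_i$ with probability at most $\prod_i(1-\beta\nu_i)$ \cite[Theorem~3.5]{compton}. Given $y$ and a random one of the $kt$ positions, one can sample the output of $F_{k,t}$ conditioned on the value at that position being $y$. A preimage of this output yields $F^{-1}(y)$ \cite[proof of Lemma~6.1]{compton}. Suppose a possibly randomized inverter for $F_{k,t}$ has success probability $\zeta$, and let $W(y)$ be its success probability on such a sample. Then for $0<\theta<1$, by \cite[Theorem~2.1(ii)]{compton},
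$$
 \zeta\leq(1-\beta\,\prob\{W\leq\theta\})^{kt}+kt\theta.
$$
If $\zeta\geq e^{-\beta\delta'kt/2}+\xi$ and $\theta=\xi/(kt)$, this forces $\prob\{W\leq\theta\}\leq\delta'/2$. Then $\lceil\theta^{-1}\ln(2/\delta')\rceil$ independent attempts invert $F$ with probability at least $1-\delta'$.

Put $t=\lfloor\min(d,1/\delta)^{1/a}\rfloor\leq n$ and $\delta_i=(\beta t/8)^i\delta$. Starting from $f$, apply $F\mapsto F_{1,t}$ a total of $a$ times. For $i<a$ we have $t\delta_i\leq1$, so $e^{-\beta\delta_it/2}\leq1-2\delta_{i+1}$. Hence success $1-\delta_{i+1}$ at stage $i+1$ gives success $1-\delta_i$ at stage $i$. The resulting permutation has input length $O(n)$ and uses $t^a$ rounds.

Finally apply $F\mapsto F_{k,t'}$ with
$$
 t'=\min(\lfloor d/t^a\rfloor,n),\qquad k=\Bigl\lceil\frac{2\ln(2/\varepsilon)}{\beta\delta_at'}\Bigr\rceil,\qquad\xi=\varepsilon/2.
$$
This gives a $(\delta,\varepsilon)$-amplifier with $t^at'\leq d$ rounds and $m=O(kn)$. If $t'=\lfloor d/t^a\rfloor$, then $\delta_at'=\Omega(\delta d)$, as required. Otherwise $d>nt^a$. Since $t^a\geq2^{-a}\min(d,1/\delta)$, the minimum must then be $1/\delta$. So $\delta_a=\Omega(1)$ and $k=O(1)$.
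\end{proof}

\begin{corollary}
Let $n^{-O(1)}\leq\delta\leq1/16$ and $2^{-o(n)}\leq\varepsilon\leq c$. Among $(\delta,\varepsilon)$-amplifiers for permutations with $m=O(n)$ and $q,T\leq2^{o(n)}$, the optimal number of rounds is $\Theta(\log(1/\varepsilon)/\delta)$.
\end{corollary}

\section{A Length Lower Bound for Arbitrary Functions}
\label{arbitrary}

We now let a constant fraction of the domain of $f$ lie in fibers of size about $\sqrt N$. An algorithm with few queries cannot tell which of its queries fall in them. Hidden fibers of this kind were used by Holenstein and Sinha \cite{hs} to bound the number of calls made by a pseudorandom generator. Here their role is that enlarging the fibers of a loose set multiplies the number of preimages of $z$, and only $O(r)$ enlarged fibers can be essential at once. The counting in Step~3 below is modeled on the bound for the average sensitivity of a narrow DNF \cite{boppana}.

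\begin{theorem}
\label{length}
There is an absolute constant $c>0$ such that every $(\delta,\varepsilon)$-amplifier for all functions from $\{0,1\}^n$ to $\{0,1\}^n$ with $\delta\leq1/16$, $\varepsilon\leq c$ and
$$
 \log Q+\min(r,\delta q)\log q\leq cn
$$
satisfies $m\geq c\,(n/\delta)\log(1/\varepsilon)$, whatever its number of rounds.
\end{theorem}

\begin{proof}
Take $\ell=\lceil16\delta q\rceil$ and $\Lambda=N^{3/4}$. The hypothesis implies (\ref{standing}) and (\ref{lambdarange}). Put $M=2^{\lfloor n/2\rfloor}$ and $t_0=N/(8M)$. Let $\cF_t$ be the set of functions that have exactly $t$ fibers of size $M$, called \emph{large}, and whose other values are solitary.

Choose $t'$ uniformly from the integers in $(t_0,3t_0]$, and $f$ uniformly from $\cF_{t'}$. This $f$ is admissible. Choose $s$ uniformly, and let $D\subseteq[q]$ be the set of positions of the protected answers in its run. We call this the \emph{real experiment}. Safety depends only on $(f,s,D)$.

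\emph{Step 1: a second experiment.}
Choose $t$ uniformly from the integers in $(t_0,2t_0]$, and put $p=tM/N\in(1/8,1/4]$. Choose $s$ uniformly. Choose $f_\emptyset$ uniformly among the members of $\cF_t$ for which all the answers $y_1,\ldots,y_q$ in the run on $s$ are solitary. Choose disjoint sets $S_1,\ldots,S_q$ of size $M-1$ uniformly among the unqueried points with solitary values.

For $I\subseteq[q]$, let $f_I$ map $S_i$ to $y_i$ for each $i\in I$ and agree with $f_\emptyset$ elsewhere. All the $f_I$ have the same run on $s$. Call its output $z$, and put $Z(I)=C_{f_I}(z,\emptyset)\geq1$. Finally, put each $i\in[q]$ independently in $I$ with probability $p$, in $D$ with probability $8\delta(1-p)$, and otherwise in neither.

We claim that every value of $(f_I,s,D)$ is at most three times as likely as the same value of $(f,s,D)$ in the real experiment. Fix $s$, $t$ and $I$, and put $a=|I|$ and $t'=t+a\leq3t_0$. Then $f_I$ is uniform among the members of $\cF_{t'}$ whose run on $s$ has distinct answers and meets large fibers exactly at the positions in $I$. This is because each such function arises from equally many choices of $f_\emptyset,S_1,\ldots,S_q$. With $(\cdot)_j$ denoting a falling factorial, a uniform member of $\cF_{t'}$ has this property with probability
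$$
 \frac{(t')_aM^a(N-t'M)_{q-a}}{(N)_q}\geq p^a(1-p)^{q-a}\Bigl(1-\frac{4qM}{N}\Bigr)^q\geq\frac23\,p^a(1-p)^{q-a}.
$$
The value $t'$ is half as likely in the real experiment as $t$ is in the second, and $D$ has the same conditional distribution in both. This proves the claim. Steps 2--4 take place in the second experiment.

\emph{Step 2: no run meets many of the sets $S_i$.}
We show that, except with probability $N^{-1/3}$, no run of any $g^{f_{I'}}$ on any seed makes $4r$ queries in $\bigcup_iS_i$.

Describe such a run by its seed and, for each of its first $4r$ queries in $\bigcup_iS_i$, by the position, the index $i$, and whether $i\in I'$. There are at most $2^m(2q^2)^{4r}$ descriptions. Given $f_\emptyset$ and $s$, a description determines $4r$ distinct points without reference to the sets $S_i$. These points lie in the named sets with probability at most $(2M/N)^{4r}$. The union bound gives $2^m(4q^2M/N)^{4r}\leq N^rN^{-4r/3}\leq N^{-1/3}$.

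Call $i\in I'$ \emph{pivotal} for $I'$ if $Z(I'\setminus\{i\})\leq Z(I')/(2q)$. A preimage of $z$ under $g^{f_{I'}}$ whose run avoids $S_i$ remains a preimage when $i$ is removed from $I'$. So some preimage has a run that meets $S_i$ for every pivotal $i$. Outside the exceptional event, therefore, every $I'$ has fewer than $4r$ pivotal elements.

\emph{Step 3: switching.}
Call $(I,D)$ \emph{settled} if $|D|\leq\ell$ and $Z(I\cup B)\leq(2q)^{|B|}Z(I)$ for all $B\subseteq D$. Fix all choices except $(I,D)$, outside the exceptional event of Step~2. By Markov's inequality, $|D|\leq\ell$ with probability at least $1/2$.

For each such pair choose $B\subseteq D$ to maximize $Z(I\cup B)/(2q)^{|B|}$, and map the pair to $(I',D')=(I\cup B,D\setminus B)$. By maximality, $(I',D')$ is settled and every element of $B$ is pivotal for $I'$. The probability of $(I,D)$ is that of $(I',D')$ multiplied by $(8\delta(1-p)/p)^{|B|}\leq(64\delta)^{|B|}$. Summing over the subsets $B$ of the pivotal set of $I'$ gives
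$$
 \tfrac12\leq(1+64\delta)^{4r}\,\prob\{(I,D)\text{ is settled}\}.
$$
Allowing for the exceptional event, $(I,D)$ is settled with probability at least $e^{-256\delta r}/4$.

\emph{Step 4: settled pairs are almost always safe.}
Write $y_B=\{y_i:i\in B\}$. If there is a set $B\subseteq D$ for which $y_B$ is loose under $f_I$, choose one by a rule that depends only on $(f_I,s,D)$. Condition on all choices except the sets $S_i$ with $i\notin I$. Each point then lies in $\bigcup_{i\in B}S_i$ with probability at most $2qM/N$. By Markov's inequality, except with probability $4q^2M/N$, at least half of the transcripts counted by $C_{f_I}(z,y_B)$ avoid this union. If in addition $(I,D)$ is settled, then
\begin{equation}
\label{rare}
 C_{f_{I\cup B}}(z,y_B)>\tfrac12\Lambda^{|B|}Z(I)\geq\Bigl(\frac{\Lambda}{4q}\Bigr)^{|B|}Z(I\cup B).
\end{equation}

Say that a pair $(f',s)$ with output $z$ is \emph{$j$-rare} if $C_{f'}(z,Y')>(\Lambda/(4q))^jC_{f'}(z,\emptyset)$ for some set $Y'$ of $j$ values with large fibers. Thus (\ref{rare}) says that $(f_{I\cup B},s)$ is $|B|$-rare. A function in the real experiment has at most $3t_0\leq\sqrt N$ large fibers. By (\ref{total}), a uniform seed makes it $j$-rare with probability at most
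$$
 \sum_{Y'}\sum_z2^{-m}\Bigl(\frac{4q}{\Lambda}\Bigr)^jC_{f'}(z,Y')\leq(4q^2N^{-1/4})^j.
$$
By Step~1, the probability that $(f_I,s)$ is $j$-rare is at most three times this. For a fixed $B$ of size $j$ disjoint from $I$, the probability of $I$ is at most $8^j$ times that of $I\cup B$. There are at most $q^j$ such sets $B$. Hence the probability that $(I,D)$ is settled and $s$ is not safe is at most
$$
 \frac{4q^2M}{N}+3\sum_{j\geq1}(32q^3N^{-1/4})^j\leq\varepsilon.
$$

Combining the four steps, $s$ is safe in the real experiment with probability at least $(e^{-256\delta r}/4-\varepsilon)/3$. Proposition~\ref{safe} now gives $e^{-256\delta r}\leq244\varepsilon$. Since $r\leq2m/n$, the theorem follows.
\end{proof}

If $q$ is polynomial and $\log Q\leq cn/2$, the displayed hypothesis of Theorem~\ref{length} can fail only when both $m=\Omega(n^2/\log n)$ and $q=\Omega(n/(\delta\log n))$. This yields (\ref{lengthbound}) and the statement that follows it.

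\begin{remark}
Theorems~\ref{rounds} and~\ref{length} remain true if $g$ also has a public random key of any length, which is given to the inverter and is not counted in $m$. Treat the key as part of $z$ in Proposition~\ref{safe}. All counts of transcripts are then taken for a fixed key, and the lower bounds on the probability of safety hold for each key separately.
\end{remark}

\section{Conclusion}
\label{conclusion}

The expander walk achieves a short input by calling $f$ sequentially and by restricting the class of functions $f$. Theorems~\ref{rounds} and~\ref{length} show that a fully black-box reduction with linear input length can dispense with neither feature. They say nothing about reductions that use the code of $f$ or of the inverter.

We have not proved the bounds for every polynomial input length. The factor $(4\ell^2k)^k$ in Lemma~\ref{stable} must be less than $N$, which produces the term $n^2/\log n$ in (\ref{lengthbound}). Lemma~\ref{looseexposed} pays this factor once for each element of a loose set, which limits (\ref{tradeoff}) to $m=o(n^{3/2}/\sqrt{\log n})$. A version of Lemma~\ref{stable} with a loss polynomial in $k$ and $\ell$ would show that the direct product has optimal input length for all polynomial parameters. We do not know whether such a version holds.

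\end{document}
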